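# Concentration in every norm for high-dimensional linear processes with dependent innovations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the partial sums of a vector linear process with sub-Weibull mixingale innovations in an arbitrary norm on $\mathbb R^n$. The benchmark is the norm of a Gaussian sum, and we determine, up to constants, the largest factor by which it can be exceeded. For martingale differences whose *unconditional* laws are sub-Gaussian, this factor is $\sqrt{\log n}$. The proof constructs, for any norm, a substitute for the log-sum-exp function. The same construction bounds lag-$h$ autocovariance matrices uniformly over an arbitrary set of directions. We give applications to VAR($p$) estimation under general constraints and to matrix- and tensor-valued series.

## 1 Introduction

In this paper we ask how large a sum of dependent random vectors can be, in an arbitrary norm, when only the unconditional tails of the summands are known. Mendes and Lopes (2023) derive $\ell_\infty$ bounds for linear processes with sub-Weibull mixingale innovations. They reach other norms through a compatibility constant, and note that this is conservative. We show that the relevant quantity is the Gaussian mean of the norm, and we find the exact worst-case order of the remaining factor for every tail index and every dependence exponent.

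If $X_1,\dots,X_T$ are independent centred sub-Gaussian vectors, the comparison theorem of Talagrand (1987) gives $\mathbb E\|\sum_tX_t\|\lesssim\sqrt T\,\mathbb E\|G\|$ in every norm, where $G$ is standard Gaussian. The same holds for conditionally sub-Gaussian martingale differences. Unconditional tail bounds allow persistent random volatility, and the normalised sum is then no longer uniformly sub-Gaussian (Lesigne and Volný, 2001; Fan, Grama and Liu, 2012). The comparison theorem cannot be applied to it.

Martingale inequalities in normed spaces avoid conditional tail assumptions, but depend on the smoothness of the norm (Pisier, 1975; Pinelis, 1994; Juditsky and Nemirovski, 2008). They lose $\sqrt{\log n}$ for the $\ell_\infty$ and spectral norms, and as much as $\sqrt n$ in general. Elementary arguments also lose a power of $n$. For a maximum of $e^k$ unit linear forms with Gaussian mean of order $\sqrt k$, a union bound loses $\sqrt k$ and comparison with the Euclidean norm loses $\sqrt{n/k}$. To our knowledge, no subpolynomial loss valid for all norms was available. We prove that $\sqrt{\log n}$ always suffices.

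Our construction uses the relation between Gaussian width and integrated denoising risk, due to Pathak and Zhivotovskiy (2026) and Zadik (2026). Those papers concern a single random vector. Here the Jacobian of the denoiser is used to build a potential function for martingales. The step from a potential to a martingale inequality is standard (Rakhlin and Sridharan, 2017).

Gaussian width bounds for sample covariances underlie structured estimation. They are known for independent observations (Klartag and Mendelson, 2005) and for VAR models with independent innovations (Melnyk and Banerjee, 2016). Han and Li (2020) treat the spectral norm under weak dependence. We obtain such bounds for all index sets under mixingale conditions, up to logarithms. Proofs are in the supplement.

### 1.1 Notation

We write $|x|$ for the Euclidean norm, $|||A|||$ for the spectral norm, $|||A|||_F$ for the Frobenius norm and $\|\xi\|_q=(\mathbb E|\xi|^q)^{1/q}$. For a bounded set $K\ne\{0\}$ in $\mathbb R^n$, $n\ge2$, let
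$$|x|_K=\sup_{u\in K}|u'x|,\qquad r=r(K)=\sup_{u\in K}|u|,\qquad w=w(K)=\mathbb E|G|_K,\qquad \ell_K=\log(2nr^2/w^2).$$
Every norm has the form $|\cdot|_K$. These quantities do not change if $K$ is replaced by its closed symmetric convex hull. Since $\sqrt{2/\pi}\,r\le w\le\sqrt n\,r$, we have $\log2\le\ell_K\le\log(\pi n)$. Constants $c$ may change from line to line. Unless stated otherwise they depend only on the parameters $\alpha,\gamma,c_\rho$ introduced below.

## 2 Preliminaries

This section states the tail and dependence conditions and the basic martingale inequality.

### 2.1 Sub-Weibull random vectors

Let $\|\xi\|_{\psi_\alpha}=\inf\{a>0:\mathbb E e^{|\xi/a|^\alpha}\le2\}$ and, for a vector, $\|X\|_{\psi_\alpha}=\sup_{|u|\le1}\|u'X\|_{\psi_\alpha}$. The scalar quantity is equivalent to the norm $\sup_{q\ge1}q^{-1/\alpha}\|\xi\|_q$. Hence the triangle inequality and contraction under conditional expectation hold up to a constant.

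Talagrand's theorem (see Vershynin, 2018, Section 8.6) states that, for every bounded $K$ and $q\ge1$,
$$\big\||X|_K\big\|_q\le c\,(w+\sqrt q\,r)\,\|X\|_{\psi_2}.\tag{1}$$
The Sudakov–Fernique inequality gives, for any matrix $A$,
$$w(A'K)\le|||A|||\,w(K).\tag{2}$$

### 2.2 Mixingales

Let $\rho_m=\exp(-m^\gamma/c_\rho)$. The value $\gamma=\infty$ stands for $\rho_0=1$ and $\rho_m=0$ for $m\ge1$.

**Assumption (M).** The process $\{X_t\}_{t\in\mathbb Z}$ in $\mathbb R^n$ is centred and adapted to $\{\mathcal F_t\}$, with $\|X_t\|_{\psi_\alpha}\le1$ and $\|\mathbb E[X_{it}|\mathcal F_{t-m}]\|_1\le\rho_m$ for all $i$, $t$ and $m\ge1$.

Bounded tail and mixingale constants can be absorbed by rescaling. Stationarity is not required.

### 2.3 Concentration inequality

**Theorem 1 (Martingales in every norm).** Let $X_1,\dots,X_T$ be martingale differences in $\mathbb R^n$ with $\|X_t\|_{\psi_\alpha}\le\sigma_t$. Put $\sigma^2=\sum_t\sigma_t^2$ and $S^*=\max_{k\le T}|\sum_{t\le k}X_t|_K$.

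(a) If $\alpha=2$, then $\|S^*\|_q\le c\,\sigma\sqrt{\ell_K+q}\,(w+\sqrt q\,r)$ for $q\ge2$. In particular,
$$\mathbb ES^*\le c\,\sigma\sqrt{\ell_K}\;\mathbb E|G|_K .$$

(b) If $\alpha>2$, then $\mathbb ES^*\le c\,\sigma w$.

(c) If $\alpha<2$ and $\mathbb E|X_t|^2\le R^2\sigma_t^2$ for all $t$, then $\mathbb ES^*\le c\,\sigma R^{1-\alpha/2}w$.

The loss in (a) is at most of order $\sqrt{\log n}$. It is bounded when $w^2/r^2$ is proportional to $n$, as for the $\ell_1$ norm. Part (a) follows from a deterministic statement.

**Theorem 2 (Smoothing).** Let $K$ be compact, convex and symmetric. There are a norm $N$, a number $1\le D\le c\,\ell_K$ and a differentiable convex function $\Psi$, with $\nabla\Psi\in K$ and $\nabla\Psi(0)=0$, such that for all $x,z$
$$|x|_K-D\le\Psi(x)\le|x|_K,\qquad \Psi(x+z)\le\Psi(x)+\nabla\Psi(x)'z+\tfrac12N(z)^2.\tag{3}$$
Moreover, $N(z)\le\sqrt2\,r|z|$ and $\mathbb EN(G)\le c\,w$.

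For $\ell_\infty$, one may take $N=|\cdot|_\infty$ and a log-sum-exp function for $\Psi$. In general $N$ is not equivalent to $|\cdot|_K$ with a dimension-free constant. Only its Gaussian mean and Lipschitz constant are controlled, and by (1) this is enough.

The idea of the construction is to observe a point $y\in K$ in Gaussian noise, at dyadic noise levels, and to denoise it. At each level the Jacobian of the denoiser singles out a subspace. The denoising risk bounds both the dimension of that subspace and the information that the observations carry about $y$. A sub-Gaussian vector therefore has a small projection on the subspace, even when $y$ is chosen after seeing the vector. This property replaces the conditional tail assumption.

## 3 Linear processes with dependent innovations

Let $Y_t=\sum_{j\ge0}C_jX_{t-j}$, where the $C_j$ are $d\times n$ matrices with $c_C:=\sum_j|||C_j|||<\infty$. Define
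$$\lambda_n=\begin{cases}n^{1/2-\alpha/4},&\alpha<2,\\ (\log n)^{1/2+1/(2\gamma)},&\alpha=2,\\ (\log n)^{1/(2\gamma)},&\alpha>2.\end{cases}$$

**Theorem 3 (Linear processes in every norm).** Under Assumption (M), for every bounded $K\subset\mathbb R^d$ and every $T$,
$$\mathbb E\max_{k\le T}\Big|\sum_{t=1}^kY_t\Big|_K\le c\,c_C\,\lambda_n\sqrt T\,w(K).\tag{4}$$
If $\alpha=2$ and $\tau\ge2$, then with probability at least $1-e^{-\tau}$,
$$\max_{k\le T}\Big|\sum_{t=1}^kY_t\Big|_K\le c\,c_C\sqrt T\,(\log n+\tau)^{\frac12+\frac1{2\gamma}}\,(w+\sqrt\tau\,r).\tag{5}$$

The factor $\lambda_n$ cannot be improved in any of the three regimes.

**Theorem 4 (Sharpness).** For all $\alpha>0$, $\gamma\in(0,\infty]$, $c_\rho>0$ and all large $n$, there are a process satisfying (M) and a set $K$ such that
$$\liminf_{T\to\infty}\ T^{-1/2}\,\mathbb E\Big|\sum_{t=1}^TX_t\Big|_K\ge c^{-1}\lambda_n\,w(K).$$

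**Remark (Heavy tails).** For $\alpha<2$ the polynomial factor is already attained at $T=1$, so dependence adds nothing to the worst case. It is a worst case over norms. For $\ell_\infty$, the bounds of Mendes and Lopes are logarithmic in $n$ for every $\alpha$.

**Remark (Conditions).** We use the vector form of the tail condition, since coordinatewise bounds do not control the variance of $u'X_t$ independently of $n$. Likewise, summability of the filter in spectral norm replaces the row-sum conditions suited to $\ell_\infty$.

## 4 Empirical lag-$h$ autocovariance matrices

Let $\widehat\Gamma_T(h)=T^{-1}\sum_{t=h+1}^TY_tY_{t-h}'$ and $\Gamma_T(h)=\mathbb E\widehat\Gamma_T(h)$. For a subset $K$ of the unit ball of $\mathbb R^d$, set
$$\Delta_T(h;K)=\sup_{u,v\in K}\big|u'(\widehat\Gamma_T(h)-\Gamma_T(h))v\big|.$$
The canonical basis gives the maximum entrywise norm, and the unit ball gives the spectral norm.

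**Theorem 5.** Let $\{X_t\}$ be adapted with $\|X_t\|_{\psi_2}\le1$. Suppose that for all $i,j,t$, $k\ge0$ and $m\ge1$,
$$\big\|\mathbb E[X_{it}X_{j,t-k}|\mathcal F_{t-m}]-\mathbb E[X_{it}X_{j,t-k}]\big\|_1\le\rho_m.\tag{6}$$
Put $\ell=\log(nT)$ and
$$\delta(K)=\frac{\big(w(K)+\sqrt\ell\,\big)\,\ell^{\,2+1/(2\gamma)}}{\sqrt T}.$$
Then, for every $0\le h<T$,
$$\mathbb E\,\Delta_T(h;K)\le c\,c_C^2\,\big(\delta(K)+\delta(K)^2\big).$$

Up to logarithms, this is the rate $w/\sqrt T+w^2/T$ of independent Gaussian data. We do not claim that the power of $\ell$ is optimal.

**Remark (The product condition).** Condition (6) is the dependence hypothesis of Theorem 3 in Mendes and Lopes, with bounded constants. It has to be assumed at every lag, even for uncorrelated innovations. Let $X_t=\epsilon_t+\zeta\epsilon_{t-1}$, where $\zeta$ and the $\epsilon_t$ are independent signs. This process is uncorrelated, and $X_t$ and $X_t^2$ are mixingales with finite memory. Yet $T^{-1}\sum_tX_tX_{t-1}\to\zeta$.

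**Remark (Randomised transforms).** Sample rows of a Hadamard matrix independently. Multiply all of them entrywise by one random sign vector, and each by its own random sign. After rescaling by a constant, the resulting $X_t$ satisfy Theorem 5 with $\gamma=\infty$. This recovers, in expectation and up to logarithms, the embedding theorem of Oymak, Recht and Soltanolkotabi (2018) for such matrices.

## 5 Applications

### 5.1 Constrained estimation of VAR($p$)

Let $Z_t=(Y_{t-1}',\dots,Y_{t-p}')'$ and fix an equation $i$. Let $\beta^*$ minimise $\sum_{t=1}^T\mathbb E(Y_{it}-\beta'Z_t)^2$ over $\mathbb R^{dp}$, so the model may be misspecified. Let $\widehat\beta$ minimise the sample criterion over a set $\mathcal C\ni\beta^*$, and put
$$\mathcal T=\{(\beta-\beta^*)/|\beta-\beta^*|:\beta\in\mathcal C,\ \beta\ne\beta^*\}.$$

**Corollary 1.** Assume the conditions of Theorem 5 and $T^{-1}\sum_t\mathbb EZ_tZ_t'\succeq\sigma_\Sigma^2I$. There is $c$, depending also on $p$ and $c_C$, with the following property. If $\eta\in(0,1)$ and $\delta(\mathcal T)\le\min(1,\eta\sigma_\Sigma^2/c)$, then with probability at least $1-\eta$,
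$$|\widehat\beta-\beta^*|\le c\,\frac{(1+|\beta^*|)\,\delta(\mathcal T)}{\eta\,\sigma_\Sigma^2}.$$

*Proof.* The vector $(Y_t',Z_t')'$ is a linear process with filter constant at most $(p+1)c_C$. Let $a=(e_i',-\beta^{*\prime})'$, where $e_i$ is the $i$th basis vector, and $K=\{a/|a|\}\cup(\{0\}\times\mathcal T)$. Write $\Delta=\Delta_T(0;K)$ for the stacked process. Comparing the criterion at $\widehat\beta$ and $\beta^*$, and using the population normal equations, gives $(\sigma_\Sigma^2-\Delta)|\widehat\beta-\beta^*|\le2|a|\Delta$. Apply Theorem 5 and Markov's inequality. ∎

The required sample size is thus $w(\mathcal T)^2$ up to logarithms, whatever the constraint. The width calculations for sparse, low-rank and other structures in Chandrasekaran et al. (2012) apply unchanged.

### 5.2 Matrix- and tensor-valued series

Let $X_t$ be $k\times k\times k$ martingale differences with $\|X_t\|_{\psi_2}\le1$. The injective norm corresponds to $K=\{a\otimes b\otimes e:|a|=|b|=|e|=1\}$, for which $w\asymp\sqrt k$. Theorem 1 bounds the expected norm of the sum by $c\sqrt{Tk\log k}$. A union bound, or flattening to a matrix, gives no better than order $k\sqrt T$.

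For matrices we recover a classical inequality. Let $A_t$ be $k\times k$ martingale differences with $|||A_t|||\le a_t$, and let $Q$ be an independent uniform rotation, included in $\mathcal F_0$. Concentration on the rotation group gives $\|\sqrt k\,QA_t\|_{\psi_2}\le ca_t$. The spectral norm is rotation invariant and has $w\le2\sqrt k$. Theorem 1 therefore yields $\mathbb E|||\sum_tA_t|||\le c(\log k\sum_ta_t^2)^{1/2}$, a form of the matrix Azuma inequality (Tropp, 2012).

## 6 Discussion

We have shown that unconditional sub-Gaussian tails and mixingale dependence preserve Gaussian bounds in every norm, at a logarithmic price whose worst-case order is exact. For $\alpha<2$ the exact price is polynomial and does not involve the dependence exponent.

Two questions remain. The first is the optimal logarithmic factor in Theorem 5. The second is whether, for $\alpha<2$, the loss becomes logarithmic when $w(K)$ is replaced by the largest value of $\mathbb E|X|_K$ over $\|X\|_{\psi_\alpha}\le1$.

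# Supplement

## S1 Preliminaries

This section proves Theorems 1 and 2. We assume that $K$ is compact, convex and symmetric and, by scaling, that $r=1$. Set
$$m=\max\{1,\lceil\log_2(n/w^2)\rceil\},\qquad s_j=2^jw,\qquad\kappa_j=2^jw^2.$$
Then $m+1\le c\,\ell_K$, $\kappa_0\ge2/\pi$ and $\kappa_m\ge n$.

### S1.1 The denoiser

Let $\Pi$ be the Euclidean projection onto $B=\{x:|x|_K\le3w\}$, and let $f(p)=p-\Pi(p)$. For the $\ell_\infty$ norm, $f$ is soft thresholding. The function
$$\phi(p)=\sup_{x\in B}\{x'p-|x|^2/2\}=\tfrac12|p|^2-\tfrac12\operatorname{dist}(p,B)^2$$
is convex with gradient $\Pi$. The function $\frac12\operatorname{dist}(p,B)^2$ is convex with gradient $f$, and $f$ is 1-Lipschitz.

Let $Z,\tilde Z$ be independent standard Gaussian vectors and $\xi=Z+\tilde Z$. Define
$$\bar f(p)=\mathbb Ef(p+\tilde Z),\qquad J(p)=\nabla\bar f(p),$$
$$\Phi(\theta)=\mathbb E\phi(\theta+\xi)-\mathbb E\phi(\xi),\qquad \varrho(\theta)=\mathbb E|f(\theta+\xi)-\theta|^2.$$
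The matrix $J(p)$ is symmetric, $0\preceq J(p)\preceq I$, and $\nabla^2\Phi(\theta)=I-\mathbb EJ(\theta+Z)$.

The function $\Phi$ is convex, even and zero at the origin. Since $x'y\le3w$ for $x\in B$ and $y\in K$,
$$0\le\Phi(sy)\le3ws\qquad(y\in K,\ s>0).\tag{S1}$$
Gaussian integration by parts gives $J(p)=\mathbb E[(f(p+\tilde Z)-\theta)\tilde Z']$ for any fixed $\theta$. Bessel's inequality, applied to each row, yields
$$|||J(p)|||_F^2\le\mathbb E|f(p+\tilde Z)-\theta|^2.\tag{S2}$$

The next lemma is a dyadic variant of Theorem 2.2 of Pathak and Zhivotovskiy (2026).

**Lemma 1.** For every $y\in K$, $\ \sum_{j\ge0}2^{-j}\varrho(s_jy)\le25w^2$.

*Proof.* By Markov's inequality, $\Pr(\xi\notin B)\le\sqrt2/3<1/2$. Gaussian isoperimetry gives $\Pr(|f(\xi)|>t)\le e^{-t^2/4}$, so $\mathbb E|f(\xi)|^2\le4$. By symmetry, $\mathbb Ef(\xi)=0$.

Fix $\xi$ and let $g(s)=\sup_{x\in B-\xi}\{x'y-|x|^2/(2s)\}$. The maximiser is $x_s=\Pi(sy+\xi)-\xi$, and $\mathbb E|x_s|^2=\varrho(sy)$. We have $g(s)\le3w-\xi'y$. Using $x_s$ and $-f(\xi)$ as test points,
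$$g(2s)\ge g(s)+\frac{|x_s|^2}{4s},\qquad g(w)\ge-f(\xi)'y-\frac{|f(\xi)|^2}{2w}.$$
Telescoping and taking expectations, $\sum_j\varrho(s_jy)/(4s_j)\le3w+2/w$. The sum in the statement is therefore at most $12w^2+8\le25w^2$. ∎

### S1.2 Random subspaces

For $y\in K$ and $0\le j<m$, let $O_j=s_jy+Z_j$, with independent standard Gaussian vectors $Z_j$. Let $E_j$ be the span of the eigenvectors of $J(O_j)$ with eigenvalue at least $1/2$. Let $P_j$ be the orthogonal projection onto $E_0+\dots+E_j$, and set $P_{-1}=0$, $P_m=I$. Note that $P_j$ depends on $y$ only through $O_0,\dots,O_j$.

**Lemma 2.** Let $\|X\|_{\psi_\alpha}\le1$, let $y\in K$ be any measurable function of $X$, and let the $Z_j$ be independent of $X$. Then $\mathbb E|P_jX|^2\le c\,\kappa_j^{2/\alpha}$ for $0\le j\le m$. If $\alpha=2$, then also
$$\sum_{j=0}^m2^{-j}\,\mathbb E|P_jX|^2\le c\,w^2.$$

*Proof.* For a fixed projection $P$ of rank $k$, the unit sphere of its range has a $1/2$-net with at most $5^k$ points. Hence
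$$\mathbb E\exp\{(|PX|/2)^\alpha-2k\}\le2.\tag{S3}$$
Taking $P=I$ gives $\mathbb E|X|^2\le cn^{2/\alpha}\le c\kappa_m^{2/\alpha}$. This settles the term $j=m$ in both claims. Let $j<m$.

Put $a_i^2=\mathbb E_{\tilde Z}|f(O_i+\tilde Z)-s_iy|^2$. Given $X$, the variable $a_i$ is a 1-Lipschitz function of $Z_i$ with second moment $\varrho(s_iy)$. By (S2), $\operatorname{rank}P_j\le4\sum_{i\le j}a_i^2$.

Let $\mathbb Q$ be the law of the Markov chain with $O_0\sim N(0,I)$ and $O_i\mid O_{i-1}\sim N(2\bar f(O_{i-1}),I)$. This law does not involve $X$. Define
$$\mu_0=s_0y,\qquad \mu_i=s_iy-2\bar f(O_{i-1}),$$
so that $|\mu_0|\le w$ and, by Jensen's inequality, $|\mu_i|\le2a_{i-1}$. The conditional law of $(O_0,\dots,O_j)$ given $X$ has density $e^{\Lambda_j}$ with respect to $\mathbb Q$, where
$$\Lambda_j=\sum_{i\le j}\big(\mu_i'Z_i+|\mu_i|^2/2\big).$$

Let $W_j=(|P_jX|/2)^\alpha-2\operatorname{rank}P_j-\Lambda_j$. The factor $e^{-\Lambda_j}$ turns the joint law of $X$ and the observations into the product of the law of $X$ and $\mathbb Q$. Under the product law, (S3) applies conditionally on the observations. Thus $\mathbb Ee^{W_j}\le2$, and
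$$(|P_jX|/2)^\alpha\le W_j+\frac{w^2}2+10\sum_{i\le j}a_i^2+\sum_{i\le j}\mu_i'Z_i.\tag{S4}$$
Given $X$ and $Z_0,\dots,Z_{i-1}$, the variable $\mu_i'Z_i$ is $N(0,|\mu_i|^2)$.

If $\alpha=2$, take expectations in (S4) and use $\mathbb EW_j\le\log2$ to obtain
$$\mathbb E|P_jX|^2\le c\Big(w^2+\sum_{i\le j}\mathbb E\varrho(s_iy)\Big).$$
Multiply by $2^{-j}$, sum over $j$ and apply Lemma 1.

For general $\alpha$, let $q=\max(2,2/\alpha)$. Lemma 1 gives $\varrho(s_iy)\le25\kappa_i$, so $\|a_i\|_{2q}\le c\sqrt{\kappa_i}$ by Gaussian concentration. Also $\|(W_j)_+\|_q\le c$ and $\|\mu_i'Z_i\|_q\le c\sqrt{\kappa_i}$. Hence (S4) gives $\||P_jX|^\alpha\|_q\le c\kappa_j$, which implies the first claim. ∎

### S1.3 Concentration inequality

*Proof of Theorem 2.* We allow positive weights $b_0,\dots,b_m$, for later use. Define
$$N(z)^2=\sup_{y\in K}\sum_{j=0}^m\frac{\mathbb E|P_jz|^2}{2^jb_j},\qquad \mathcal R(y)=\frac{b_0}2|y|^2+\sum_{j<m}\frac{2^{j+2}b_{j+1}}{s_j^2}\Phi(s_jy),\qquad D=12\sum_{j=0}^m b_j.$$
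Since $P_m=I$, $N$ is a norm. By (S1), $0\le\mathcal R\le D$ on $K$, and $\mathcal R(0)=0$.

The matrix $I-J(O_j)$ is nonnegative, and its eigenvalues on $E_j^\perp$ exceed $1/2$. Therefore $\mathbb E|(I-P_j)v|^2\le2\,v'\nabla^2\Phi(s_jy)v$ for $j<m$, and
$$\sum_{j=0}^m2^jb_j\,\mathbb E|(I-P_{j-1})v|^2\le v'\nabla^2\mathcal R(y)v.$$
The projections are nested, so $z'v=\sum_{j=0}^m(P_jz)'(I-P_{j-1})v$. Taking expectations and applying the Cauchy–Schwarz inequality,
$$(z'v)^2\le N(z)^2\;v'\nabla^2\mathcal R(y)v\qquad(y\in K).\tag{S5}$$

Let $\Psi(x)=\max_{u\in K}\{u'x-\mathcal R(u)\}$. The first part of (3) is immediate. Since $\mathcal R$ is strongly convex, the maximiser is unique and equals $\nabla\Psi(x)$. In particular $\nabla\Psi(0)=0$.

Write $y=\nabla\Psi(x)$, take $u\in K$ and put $v=u-y$. Optimality gives $(x-\nabla\mathcal R(y))'v\le0$. Taylor's formula gives $\mathcal R(u)=\mathcal R(y)+\nabla\mathcal R(y)'v+h^2/2$, where $h^2=v'\nabla^2\mathcal R(\tilde y)v$ for some $\tilde y\in K$. By (S5),
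$$u'(x+z)-\mathcal R(u)\le\Psi(x)+y'z+N(z)h-\tfrac12h^2\le\Psi(x)+y'z+\tfrac12N(z)^2.$$
This proves (3) for any weights.

The function $N^2$ is a supremum of quadratic forms, so a countable set of points $y$ realises it for all $z$. We can therefore choose $y=y(X)$ measurably so that
$$\mathbb EN(X)^2\le2\sum_{j=0}^m\frac{\mathbb E|P_jX|^2}{2^jb_j}.\tag{S6}$$
Now take $b_j=1$. Then $D\le c\,\ell_K$ and $N(z)^2\le2|z|^2$. Lemma 2, applied to a multiple of $G$, and (S6) give $\mathbb EN(G)^2\le cw^2$. ∎

*Proof of Theorem 1.* Fix $\eta>0$. Let $S_k=\sum_{t\le k}X_t$, and let $M_k=\sum_{t\le k}\nabla\Psi(\eta S_{t-1})'X_t$. This is a scalar martingale whose increments are bounded in absolute value by $|X_t|_K$. Iterating (3),
$$S^*\le\frac D\eta+\max_{k\le T}|M_k|+\frac\eta2\sum_{t\le T}N(X_t)^2.\tag{S7}$$

(a) Use unit weights. By (1), applied to $N$ and to $|\cdot|_K$, both $\|N(X_t)\|_{2q}$ and $\||X_t|_K\|_q$ are at most $c\sigma_t(w+\sqrt q)$. Put $\nu=\sigma(w+\sqrt q)$. Rio (2009) shows that $\|M_T\|_q^2\le(q-1)\sum_t\|M_t-M_{t-1}\|_q^2$. With Doob's inequality,
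$$\|S^*\|_q\le D/\eta+c\sqrt q\,\nu+c\eta\nu^2.$$
Choose $\eta=\sqrt D/\nu$.

(b), (c) By (3), $\eta|z|_K\le D+\eta^2N(z)^2/2$ for all $\eta$, so $|z|_K\le\sqrt{2D}\,N(z)$. Doob's inequality and optimisation over $\eta$ in (S7) give
$$\mathbb ES^*\le c\Big(D\sum_t\mathbb EN(X_t)^2\Big)^{1/2}.$$
Take $b_j=\kappa_j^{-1/2}\min(\kappa_j^{1/\alpha},R)$, with $R=\infty$ in case (b). By Lemma 2 and $|P_jX_t|\le|X_t|$, we have $\mathbb E|P_jX_t|^2\le c\sigma_t^2b_j^2\kappa_j$. Then (S6) gives $\mathbb EN(X_t)^2\le c\sigma_t^2w^2\sum_jb_j$, and so $\mathbb ES^*\le c\sigma w\sum_jb_j$.

If $\alpha>2$, the $b_j$ decrease geometrically and $\sum_jb_j\le c$. If $\alpha<2$, they decrease geometrically on both sides of $\kappa_j=R^\alpha$, and $\sum_jb_j\le cR^{1-\alpha/2}$. ∎

## S2 Theorems and proofs

### S2.1 Linear processes

*Proof of Theorem 3.* We have $|\sum_tY_t|_K\le\sum_j|\sum_tX_{t-j}|_{C_j'K}$. By (2) and Minkowski's inequality, it suffices to prove moment bounds for $S^*=\max_{k\le T}|\sum_{t\le k}X_t|_K$.

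For $i\ge0$ let $V_{i,t}=\mathbb E[X_t|\mathcal F_{t-i}]-\mathbb E[X_t|\mathcal F_{t-i-1}]$. These are martingale differences in $t$, with $\|V_{i,t}\|_{\psi_\alpha}\le c$. The inequality $\|\cdot\|_2\le\|\cdot\|_1^{1/3}\|\cdot\|_4^{2/3}$, applied to each coordinate, gives
$$\mathbb E|V_{i,t}|^2\le\mathbb E\big|\mathbb E[X_t|\mathcal F_{t-i}]\big|^2\le cn\rho_i^{2/3}.\tag{S8}$$
In particular, $X_t=\sum_{i\ge0}V_{i,t}$ in $L_2$.

If $\alpha<2$, apply Theorem 1(c) to each sequence $V_{i,\cdot}$ with $R=c\sqrt n\rho_i^{1/3}$. Summing over $i$ proves (4).

If $\alpha\ge2$, fix $\tau\ge2$ and let $L=\lceil(6c_\rho(\log n+\tau))^{1/\gamma}\rceil$. Write
$$X_t=\big(X_t-\mathbb E[X_t|\mathcal F_{t-L}]\big)+\sum_{i\ge L}V_{i,t}.$$
By Doob's inequality and (S8), the maximal partial sum of the second part has $L_2$ norm at most
$$cr\sqrt{nT}\sum_{i\ge L}\rho_i^{1/3}\le cr\sqrt T e^{-\tau}.$$
The first part is a martingale difference sequence along each residue class $\mathcal P$ modulo $L$, and $\sum_{\mathcal P}|\mathcal P|^{1/2}\le\sqrt{LT}$. Applying Theorem 1 to each class, with $\tau=2$, proves (4).

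For $\alpha=2$, let $F(\tau)=\sqrt T(\log n+\tau)^{1/2+1/(2\gamma)}(w+\sqrt\tau r)$. Use Theorem 1(a) with $q=\tau$, and apply Markov's inequality to both parts. This gives $\Pr(S^*>cF(\tau))\le2e^{-\tau}$ for every $\tau\ge2$. Since $F(a\tau)\le a^{1+1/(2\gamma)}F(\tau)$ for $a\ge1$, integration yields $\|S^*\|_q\le cF(q)$. Summing over the filter and applying Markov's inequality with $q=\tau$ proves (5). ∎

*Proof of Theorem 4.* The examples use a persistent hidden state, in the spirit of Lesigne and Volný (2001). All variables $\epsilon$ are independent signs, and $c_0$ is a small constant. The hidden state belongs to every $\mathcal F_t$. Let $L=\max\{1,\lfloor(c_\rho\log n/4)^{1/\gamma}\rfloor\}$, so that $\rho_k\ge n^{-1/4}$ for $k<L$.

*Case $\alpha=2$.* Let the $\zeta_i$ be independent Bernoulli variables with mean $n^{-1/2}$, and set
$$X_{it}=c_0\sqrt{\log n}\;\zeta_i\,\epsilon_{i,\lceil t/L\rceil}.$$
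The coordinates are independent and centred, with $\psi_2$ norm at most $\sqrt2c_0$. Hence $\|X_t\|_{\psi_2}\le1$. Conditional means vanish at lags $k\ge L$, and $\|X_{it}\|_1\le n^{-1/4}$, so (M) holds. By the central limit theorem and Fatou's lemma,
$$\liminf_T T^{-1/2}\,\mathbb E\Big|\sum_tX_t\Big|_\infty\ge c_0\sqrt{L\log n}\;\mathbb E\max_i\zeta_i|G_i|\ge c^{-1}\sqrt L\log n.$$
The $\ell_\infty$ norm has $w\le c\sqrt{\log n}$.

*Case $\alpha>2$.* Let $u=n^{-1/2}(1,\dots,1)'$, $K=\{u\}$ and $X_t=c_0\epsilon_{\lceil t/L\rceil}u$. Then (M) holds for the same reasons, $w\le1$, and the limit is a constant multiple of $\sqrt L$.

*Case $\alpha<2$.* Draw $M=\lceil\exp(n^{\alpha/2})\rceil$ independent uniform unit vectors $u_i$. For a fixed unit vector $v$, the variables $\exp(|c_0\sqrt n\,u_i'v|^\alpha)$ have mean at most $3/2$ and are bounded by $M^{1/4}$. By Hoeffding's inequality, their average exceeds 2 with probability at most $e^{-\sqrt M/2}$.

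For large $n$ we can thus fix the $u_i$ so that this average is at most 2 for all $v$ in a $1/2$-net of size $5^n$. If $I$ is uniform on $\{1,\dots,M\}$, it follows that $\|\sqrt n\,u_I\|_{\psi_\alpha}\le c$. The martingale differences $X_t=c^{-1}\sqrt n\,\epsilon_tu_I$ satisfy (M). For $K=\{u_1,\dots,u_M\}$ we have $|\sum_tX_t|_K=c^{-1}\sqrt n\,|\sum_t\epsilon_t|$, while $w\le\sqrt{2\log 2M}\le cn^{\alpha/4}$. ∎

### S2.2 Empirical lag-$h$ autocovariance matrices

The next lemma combines Theorem 2 with three known devices: symmetrisation by a tangent sequence (Rakhlin, Sridharan and Tewari, 2015), covering through a mistake bound (Zhang, 2002), and the self-bounding argument of Rudelson and Vershynin (2008).

**Lemma 3.** Let $\{X_t\}$ be an adapted sequence of at most $T$ vectors with $\|X_t\|_{\psi_2}\le1$, and let $K$ lie in the unit ball. Put $\Xi=\ell^4(w+\sqrt\ell)^2$ and
$$A=\sup_{u\in K}\sum_t(u'X_t)^2,\qquad\Delta=\sup_{u\in K}\Big|\sum_t\big((u'X_t)^2-\mathbb E[(u'X_t)^2|\mathcal F_{t-1}]\big)\Big|.$$
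Then $\mathbb E\Delta\le\varepsilon\,\mathbb EA+c\,\Xi/\varepsilon$ for every $\varepsilon\in(0,1]$.

*Proof.* Passing to the closed symmetric convex hull of $K$ leaves $A$ unchanged and does not decrease $\Delta$. Take $\Psi,N,D$ from Theorem 2.

*Truncation.* By (1), there is $b=c(w+\sqrt\ell)$ such that $\max(N(X_t),|X_t|_K)>b$ has probability at most $(nT)^{-4}$. Replace $X_t$ by zero on this event. This does not increase $A$. Since $\mathbb E|X_t|^4\le cn^2$, it changes $\mathbb E\Delta$ by at most $c$.

*Symmetrisation.* Using independent auxiliary randomness, draw $\tilde X_t$ from the conditional law of $X_t$ given $\mathcal F_{t-1}$. Given the enlarged past, $X_t$ and $\tilde X_t$ are independent and identically distributed. By Jensen's inequality, $\mathbb E\Delta\le\mathbb E\tilde\Delta$, where
$$\tilde\Delta=\sup_{u\in K}\Big|\sum_t\big((u'X_t)^2-(u'\tilde X_t)^2\big)\Big|.$$
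The analogue $\tilde A$ of $A$ for the $\tilde X_t$ satisfies $\tilde A\le A+\tilde\Delta$.

*Covering.* Let $\theta_j=2^{-j}b$ and $j_*=1+\lceil\log_2T\rceil$. Fix $u\in K$ and $1\le j\le j_*$. Start from $x=0$ and go through the times in order. At time $t$, as long as some $z\in\{X_t,\tilde X_t\}$ satisfies $|(u-\nabla\Psi(x))'z|>\theta_j$, update
$$x\leftarrow x+\operatorname{sign}\{(u-\nabla\Psi(x))'z\}\,\theta_jb^{-2}z.$$
When no such $z$ remains, set $y_t^j=\nabla\Psi(x)$.

By (3), the quantity $\Psi(x)-u'x$ starts at zero, never falls below $-D$, and drops by at least $\theta_j^2/(2b^2)$ at each update. So there are at most $2D4^j$ updates.

Record each update by its time, its sign and the lexicographic rank of $z$ within the pair. Call this list a code. There are at most $(4T+1)^{2D4^j}$ codes. Any fixed code defines vectors $y_t^j$ without reference to $u$. Each $y_t^j$ depends only on the pairs up to time $t$, and is symmetric in the pair at time $t$.

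*Chaining.* Put $g_t^0=0$ and $g_t^j(z)=(|z'y_t^j|-\theta_j)_+^2$, and let
$$d_t^j=(g_t^j-g_t^{j-1})(X_t)-(g_t^j-g_t^{j-1})(\tilde X_t).$$
For fixed codes at levels $j$ and $j-1$, the variable $d_t^j$ is conditionally symmetric given the enlarged past. Since $\cosh x\le e^{x^2/2}$, the variables $\exp\{\pm\eta_j\sum_td_t^j-\eta_j^2\sum_t(d_t^j)^2/2\}$ have mean at most one, for any $\eta_j>0$. Consequently,
$$H_j:=\max_{\text{codes}}\Big\{\eta_j\Big|\sum_td_t^j\Big|-\frac{\eta_j^2}2\sum_t(d_t^j)^2\Big\}\quad\text{satisfies}\quad\mathbb EH_j\le cD4^j\ell.$$

Now take the codes generated by $u$, and $z\in\{X_t,\tilde X_t\}$. For $0\le j\le j_*$,
$$|u'z|-2\theta_j\le g_t^j(z)^{1/2}\le|u'z|.$$
It follows that $|g_t^j(z)-g_t^{j-1}(z)|\le8\theta_j|u'z|$, and so $\sum_t(d_t^j)^2\le128\,\theta_j^2(A+\tilde A)$. It also follows that $0\le(u'z)^2-g_t^{j_*}(z)\le4b^2/T$.

Choose $\eta_j=\varepsilon/(192j_*\theta_j^2)$ and sum over $j$:
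$$\tilde\Delta\le4b^2+\frac\varepsilon3(A+\tilde A)+\sum_{j=1}^{j_*}\frac{H_j}{\eta_j}.$$
The last sum has mean at most $cj_*^2D\ell b^2/\varepsilon\le c\,\Xi/\varepsilon$. Substitute $\tilde A\le A+\tilde\Delta$ and rearrange. ∎

*Proof of Theorem 5.* We first treat the innovations, with $K$ in the unit ball of $\mathbb R^n$. Let $L=\lceil(2c_\rho\ell)^{1/\gamma}\rceil$, so that $\rho_L\le(nT)^{-2}$. Let $\mathcal P$ be an arithmetic progression with step $L$ and at most $T$ terms. We apply Lemma 3 along $\mathcal P$, where the conditioning is on $\mathcal F_{t-L}$.

For unit vectors, $|u'Mv|\le\sum_{i,j}|M_{ij}|$. By (6), replacing these conditional expectations of $X_tX_{t-k}'$ by unconditional ones therefore costs at most $n^2T\rho_L\le1$ in mean, uniformly over $u,v\in K$.

Let $A_{\mathcal P}=\sup_{u\in K}\sum_{t\in\mathcal P}(u'X_t)^2$. Since $\mathbb E(u'X_t)^2\le1$, Lemma 3 with $\varepsilon=1/2$ gives $\mathbb EA_{\mathcal P}\le|\mathcal P|+1+\mathbb EA_{\mathcal P}/2+c\,\Xi$. Hence
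$$\mathbb EA_{\mathcal P}\le c(|\mathcal P|+\Xi).$$

Next fix $k\ge0$. Apply Lemma 3 to the stacked vectors $(X_t',X_{t-k}')'/2$ and the set $\{(u',\pm v')'/2:u,v\in K\}$. The corresponding quantity $A$ is at most $A_{\mathcal P}+A_{\mathcal P-k}$. By polarisation,
$$\mathbb E\sup_{u,v\in K}\Big|\sum_{t\in\mathcal P}u'\big(X_tX_{t-k}'-\mathbb EX_tX_{t-k}'\big)v\Big|\le c\Big(\varepsilon|\mathcal P|+\frac\Xi\varepsilon\Big).$$
Let $\mathcal I$ be any interval of at most $T$ times, and sum over its residue classes modulo $L$. We have $L\Xi\le cT\delta^2$, where $\delta=\delta(K)$. With $\varepsilon=\min(1,\delta)$,
$$\mathbb E\sup_{u,v\in K}\Big|\frac1T\sum_{t\in\mathcal I}u'\big(X_tX_{t-k}'-\mathbb EX_tX_{t-k}'\big)v\Big|\le c(\delta+\delta^2).\tag{S9}$$
By transposition, (S9) also holds for $k<0$.

Finally, for $K\subset\mathbb R^d$,
$$u'Y_tY_{t-h}'v=\sum_{i,j\ge0}(C_i'u)'X_{t-i}X_{t-h-j}'(C_j'v).$$
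For nonzero $C_i$ and $C_j$, the set $(C_i'K/|||C_i|||)\cup(C_j'K/|||C_j|||)$ lies in the unit ball. By (2), its width is at most $2w(K)$. Apply (S9) to this set, multiply by $|||C_i|||\,|||C_j|||$, and sum over $i$ and $j$. ∎
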